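# One noisy label is enough: Learning dense structured predictors without inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag, Meshi, Jaakkola and Globerson showed that a structured predictor can be trained without inference in the limit of infinite data, and asked how much data is needed. We show that their pseudo-max constraints can require $\exp(\Omega(\sqrt n))$ examples on a tree with $n$ variables. We then give a different inference-free method that needs only polynomial time and data, provided the input density is smooth and known. It learns pairwise models with random edge signs on every graph, including the Sherrington–Kirkpatrick model from its ground states. Each example has to reveal just one of the $n$ labels, and that label may be corrupted at an unknown rate. For recovering the parameters of binary models, the degree of the polynomial is optimal up to a constant factor.

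---

A structured predictor maps an input $x$ to the assignment $y=(y_1,\dots,y_n)$ that maximizes a score $f(y;x)$. This maximization, called inference, is NP-hard already for pairwise scores, and standard training algorithms perform it repeatedly. Sontag et al. [17] asked whether rich enough data can take its place. Their *pseudo-max* method compares each training assignment only with those that differ from it in one variable. They proved it consistent for Ising models whose inputs are node potentials drawn from a density with full support.

Consistency leaves the computational question open, since the method must read all of its data. The proof in [17] learns an edge $ij$ from examples in which every other neighbor of $i$ has label zero. In a dense model such examples can be exponentially rare. Later methods compare with larger sets of assignments [16], or draw competitors from a proposal distribution that is assumed to outscore any suboptimal training label [8]. Sharp generalization bounds are known for estimators that use the exact constraints [5], but checking those constraints requires inference.

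The standard test case for dense interactions is the Sherrington–Kirkpatrick (SK) model. Its couplings have size about $1/\sqrt n$, so its *width*, the total absolute coupling at a node, is of order $\sqrt n$. For learning from Gibbs samples, the general bounds are exponential in the width [9]. Gaitonde and Mossel [7] learned the SK model at high temperature, and Chandrasekaran and Klivans [4] at every fixed positive temperature. Both rely on the logistic law of one spin given all the others, and neither covers ground states. Learning the SK model from local optima was studied by simulation and approximate analysis in [10].

In this paper we prove the following (Theorem 3.1). Take any graph and any edge potentials whose magnitudes have Euclidean norm at most $\beta$ at each node, where $\beta\ge1$, and give the edges independent random signs. Let the inputs be, for example, standard Gaussian node potentials. For fixed $\beta$ and a fixed number of states, the model can be learned with $(n/\epsilon)^{O(\beta^2)}$ examples and operations. The learned predictor gets *all* $n$ labels right on a $1-\epsilon$ fraction of inputs. To our knowledge, no polynomial-time guarantee was known for SK ground states even with complete, clean labels. Our method needs one noisy label per example, whereas partial annotation usually leads to non-convex training problems that call inference [12].

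The result follows from a theorem about deterministic models (Theorem 2.1), which also covers models where inference is hard on typical inputs. Finally, we show that pseudo-max cannot give this guarantee, even when competitors may change order $\sqrt n$ labels, and that no method can improve the order of the exponent for parameter recovery.

## 1 Shift-matching method

There are $n\ge2$ variables with states $0,\dots,k-1$, where $k\ge 2$. Put $N=n(k-1)$. We index the coordinates of $\mathbb R^N$ by pairs $\alpha=(i,s)$ with $s\ne0$, and call $i$ the *site* of $\alpha$. Let $a(y)\in\{0,1\}^N$ have entries $a_{(i,s)}(y)=1\{y_i=s\}$. In the canonical form of [17], the score is

$$f(y;x)=\tfrac12\,a(y)^\top J\,a(y)+(b+x)\cdot a(y).\tag{1}$$

Here $J$ is symmetric and vanishes between coordinates of the same site. We write $J_\alpha$ for a column of $J$, $e_\alpha$ for a coordinate vector, and $|\cdot|$ for the Euclidean norm. Both $J$ and $b$ are unknown, and so is the graph.

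The input has a positive density $p$ with mean zero. We assume that $p$ is *smooth*, meaning that $\log p(x)+|x|^2/2$ is convex. Gaussians with covariance at least $I$ are smooth. So is any distribution convolved with $\mathcal N(0,I)$, since then $p(x)e^{|x|^2/2}$ is a mixture of exponentials. The maximizer $y(x)$ of Eq. 1 is almost surely unique. The learner can evaluate the ratios

$$\omega_z(x)=p(x-z)/p(x).$$

We count such evaluations, arithmetic operations and uniform random draws at unit cost.

An example is a triple $(x,i,\tilde y)$, where $x\sim p$ and $i$ is an independent uniform site. With probability $\rho_i$, independently of $x$, we have $\tilde y=y_i(x)$. Otherwise $\tilde y$ is drawn from a fixed distribution $\nu_i$. The learner knows a number $\rho>0$ with $\rho_i\ge\rho$ for all $i$, but knows neither $\rho_i$ nor $\nu_i$.

The idea is visible with two binary variables and the score $Jy_1y_2+x_1y_1+x_2y_2$. When $x_1$ is very negative, $y_2=1\{x_2>0\}$. When $x_1$ is very positive, $y_2=1\{x_2+J>0\}$. These two functions of $x_2$ are translates of one another by $J$. With many variables, switching one label may rearrange many others. Nevertheless, translating their inputs by the corresponding column of $J$ undoes the whole rearrangement. We will search for that translation.

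Define the *response* to a shift $z$ by

$$\mu(z)=\mathbb E\,a(y(x+z))=\mathbb E\big[\omega_z(x)\,a(y(x))\big].$$

It is the gradient of the convex function $W(z)=\mathbb E\max_y f(y;x+z)$, a standard property of perturbed maximization [3]. Given $T>0$, $\alpha=(i,s)$ and $t\in[0,1]$, put

$$q_\alpha(t)=2Tt\,e_\alpha-T\sum_{r\ne0}e_{(i,r)}.$$

For large $T$, the shift $q_\alpha(0)$ pushes $y_i$ to state $0$, and $q_\alpha(1)$ pushes it to state $s$.

Let $V_i$ be the space of vectors that vanish at site $i$, and $\Pi_i$ the orthogonal projection onto it. Let $Q=q_\gamma(t)$ be a random shift, with $\gamma$ uniform among the coordinates outside site $i$ and $t$ uniform in $[0,1]$. The *mismatch* of a candidate column $u\in V_i$ is

$$g_\alpha(u)=\Pi_i\,\mathbb E_Q\big[\mu(Q+q_\alpha(0))-\mu(Q+q_\alpha(1)-u)\big].\tag{2}$$

This is the gradient on $V_i$ of the convex function $\mathbb E_Q[W(Q+q_\alpha(1)-u)+u\cdot\mu(Q+q_\alpha(0))]$.

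Given a bound $B$ on the column norms and a number of steps $R$, the method does the following for each $\alpha=(i,s)$.

1. Start at $u=0$. Repeat $R$ times: replace $u$ by the projection of $u-g_\alpha(u)/\sqrt N$ onto the ball $U_i=\{v\in V_i:|v|\le B\}$. Call the result $\hat J_\alpha$.
2. With $t$ uniform in $[0,1]$, set
$$\hat b_\alpha=(2Te_\alpha-\hat J_\alpha)\cdot\mathbb E_t\,\mu\big(q_\alpha(t)-t\hat J_\alpha\big)-T.$$

Every expected response is replaced by an importance-weighted estimate from fresh examples, as specified in Sec. 2.3. The learner never chooses an input and never maximizes a score.

Using extreme inputs to fix a choice is a familiar identification device in econometrics [18]; Fox and Lazzati [6] treat interactions in bundle choice and potential games. Proposition 2.1 of [17] similarly uses hand-picked inputs that fix all neighbors of a node. Simulating such inputs by reweighting can have exponential cost. Eq. 2 moves only two sites by a large amount, and moves all the others by a vector of norm at most $B$.

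## 2 Sample complexity of the shift-matching method

We need each label to be controllable through its own input. For $i\ne j$, define the max-marginals and the *margin* by

$$F_{ij}(s,r;x)=\max_{y:\,y_i=s,\ y_j=r}f(y;x),\qquad m_{ij}(x)=\max_{s,s',r}\big|F_{ij}(s,r;x)-F_{ij}(s',r;x)\big|.$$

Note that $m_{ij}$ does not depend on the inputs at site $j$. For $B,K,A\ge1$, call the model *$(B,K,A)$-regular* if

$$|J_\alpha|\le B\ \text{ for all }\alpha,\qquad \mathbb E\exp\big(m_{ij}(x)^2/K^2\big)\le A\ \text{ for all }i\ne j.\tag{3}$$

**Theorem 2.1.** *Let $p$ be smooth and let the model be $(B,K,A)$-regular, with these bounds given to the learner. Let $0<\epsilon\le1/2$ and $L=B^2+\log(NAK/\epsilon)$. Shift matching uses*

$$\rho^{-2}\exp\big(O(kK^2L)\big)$$

*examples and operations. With probability at least $1-\epsilon$, it recovers every entry of $J$ and $b$ to within $\epsilon$, and the learned predictor $\hat y$ satisfies $\Pr_x[\hat y(x)\ne y(x)]\le\epsilon$.*

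The bound is polynomial when $k$ and $K$ are constant, $B=O(\sqrt{\log n})$, and $A$ is polynomial in $n$. The width does not appear.

Sec. 2.1 shows that the true column has almost no mismatch. Sec. 2.2 shows that the objective is strongly convex, and Sec. 2.3 passes to finite samples. Throughout the proof we fix

$$T=6K\sqrt L,\qquad \eta=2A\,e^{B^2/2-T^2/(2K^2)},\qquad \lambda=\frac{e^{-4B^2}}{256N^4T^2}.\tag{4}$$

We have $L\ge2$, $T\ge\max(B,K)$ and $\eta\le2e^{-17L}\le1/(4N)$. Both $1/\eta$ and $1/\lambda$ are $e^{O(L)}$. Smoothness enters only through the next lemma.

**Lemma 2.2.** *For all $x$ and $z$:*

(a) $p(x-z)^2\le e^{|z|^2}p(x)\,p(x-2z)$.

(b) $\mathbb E\,\omega_z(x)^2\le e^{|z|^2}$. *Hence $\mathbb E\,\varphi(x+z)\le e^{|z|^2/2}(\mathbb E\,\varphi(x)^2)^{1/2}$ for every measurable $\varphi\ge0$.*

(c) *On every line $\ell$, $\sup_\ell p\le\frac12\int_\ell p$.*

*Proof.* Part (a) is midpoint convexity of $\log p(x)+|x|^2/2$. Dividing by $p(x)$ and integrating gives the first claim of (b), and Cauchy–Schwarz gives the second. For (c), take $x\in\ell$ and a unit vector $v$ along $\ell$. Convexity gives a number $c$ such that $p(x+tv)\ge p(x)e^{ct-t^2/2}$ for all $t$. Thus $\int_\ell p\ge\sqrt{2\pi}\,p(x)$. $\square$

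### 2.1 Matching at the True Parameters

**Lemma 2.3.** *Let $\alpha=(i,s)$, and let $z$ vanish outside a single site $j\ne i$. Then:*

(a) $\big|\mu(z+q_\alpha(1)-J_\alpha)-\mu(z+q_\alpha(0))-e_\alpha\big|\le2\sqrt N\eta$.

(b) $\mu_\alpha(q_\alpha(0))\le\eta$ *and* $\mu_\alpha(q_\alpha(1))\ge1-\eta$.

(c) $\big|W(q_\alpha(1)-J_\alpha)-W(q_\alpha(0))-T-b_\alpha\big|\le K\eta$.

*Proof.* Suppose $m_{ij}(x')<T$. Then also $m_{ij}(x'+z)<T$. Whatever the value of $y_j$, the best state of $y_i$ is therefore $0$ at the input $x'+z+q_\alpha(0)$, and $s$ at the input $x'+z+q_\alpha(1)$. Markov's inequality gives $\Pr[m_{ij}(x)\ge T]\le Ae^{-T^2/K^2}\le\eta/2$, which proves (b). By Lemma 2.2(b), $\Pr[m_{ij}(x-J_\alpha)\ge T]\le\eta/2$ as well.

Let $y^0$ and $y^s$ agree outside site $i$, where they take the states $0$ and $s$. Then $a(y^s)=a(y^0)+e_\alpha$. The quadratic term of Eq. 1 gains $J_\alpha\cdot a(y^0)$, and the shift $-J_\alpha$ cancels this gain. Since $z$ and $J_\alpha$ vanish at site $i$,

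$$f\big(y^s;\,x+z+q_\alpha(1)-J_\alpha\big)=f\big(y^0;\,x+z+q_\alpha(0)\big)+T+b_\alpha+x_\alpha.\tag{5}$$

With probability at least $1-\eta$, both $m_{ij}(x)$ and $m_{ij}(x-J_\alpha)$ are below $T$. The maximizers at the two inputs in Eq. 5 then have $y_i=s$ and $y_i=0$, respectively. By Eq. 5 they agree at all other sites, so their indicator vectors differ by exactly $e_\alpha$. On the remaining event the discrepancy has norm at most $2\sqrt N$. This proves (a).

For (c), take $z=0$. By Eq. 5, the maxima constrained to $y_i=s$ and to $y_i=0$ differ by $T+b_\alpha+x_\alpha$, which has mean $T+b_\alpha$. Removing the constraints increases these maxima by at most $(m_{ij}(x-J_\alpha)-T)_+$ and $(m_{ij}(x)-T)_+$, respectively. We have $(m-T)_+^2\le K^2e^{(m^2-T^2)/K^2}$. Hence Eq. 3 and Lemma 2.2(b) bound the mean of each increase by $K\eta/2$. $\square$

Since $\Pi_ie_\alpha=0$, part (a) implies

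$$|g_\alpha(J_\alpha)|\le2\sqrt N\eta.\tag{6}$$

### 2.2 Identifiability via Strong Convexity

We must rule out directions in which the response hardly changes. We first describe the derivative of $\mu$.

The regions on which $y(x)$ is constant are polyhedra. Consider each $(N-1)$-dimensional face $S$ shared by the regions of two assignments $y,y'$. Its normal is $\Delta_S=a(y)-a(y')$. Define the positive semidefinite matrix

$$H(z)=\sum_S\frac{\Delta_S\Delta_S^\top}{|\Delta_S|}\int_S p(\xi-z)\,d\xi,$$

where the integrals are with respect to surface measure.

**Lemma 2.4.** *For all $z,w$ and all unit vectors $v$:*

(a) $v^\top H(z)v\le\sqrt N$.

(b) $\mu(z+w)-\mu(z)=\int_0^1H(z+tw)\,w\,dt$.

(c) $\big(v^\top H(z+w)v\big)^2\le\sqrt N\,e^{|w|^2}\,v^\top H(z)v$.

*Proof.* Projecting $S$ onto $v^\perp$ multiplies surface measure by $|v\cdot\Delta_S|/|\Delta_S|$. So $v^\top H(z)v$ is the integral, over the lines parallel to $v$, of the sum of $|v\cdot\Delta_S|\,p(\xi-z)$ over the points $\xi$ where the line crosses a face $S$. Along such a line, $v\cdot a(y(\cdot))$ is the slope of a convex function and is nondecreasing. Its jumps $|v\cdot\Delta_S|$ therefore sum to at most $\|v\|_1\le\sqrt N$. Bounding $p$ on each line by Lemma 2.2(c) and integrating over the lines gives (a).

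For almost every $x$, the difference $a(y(x+w))-a(y(x))$ is the sum of $\operatorname{sign}(w\cdot\Delta_S)\Delta_S$ over the faces crossed by the segment $[x,x+w]$. The points whose segment crosses $S$ are $x=\xi-tw$, with $\xi\in S$ and $t\in[0,1]$. This parametrization has Jacobian $|w\cdot\Delta_S|/|\Delta_S|$. Integrating against $p(x-z)$ gives (b).

Finally, $h(z)=v^\top H(z)v$ is the integral of $p(\xi-z)$ against a nonnegative measure that does not depend on $z$. Lemma 2.2(a) and Cauchy–Schwarz give $h(z+w)^2\le e^{|w|^2}h(z)h(z+2w)$. Part (a) now gives (c). $\square$

The main step is to use Lemma 2.3 a second time, at another site. It supplies a short path of shifts whose net effect on the response is a single coordinate vector. Any direction with a large entry in that coordinate must have curvature along the path. The path depends on the unknown $J$, but it stays close to the shifts used in Eq. 2.

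**Proposition 2.5.** *For every $\alpha=(i,s)$, every $u\in U_i$ and every unit vector $v\in V_i$,*

$$\mathbb E_Q\,v^\top H(Q+q_\alpha(1)-u)\,v\ge\lambda.$$

*Proof.* Choose a coordinate $\gamma$ with $|v_\gamma|\ge1/\sqrt N$. Its site is not $i$. Put

$$w=2Te_\gamma-J_\gamma,\qquad z_t=q_\alpha(1)+q_\gamma(0)+tw,\qquad \bar H=\int_0^1H(z_t)\,dt.$$

Apply Lemma 2.3(a) to the coordinate $\gamma$, with $z=q_\alpha(1)$. Together with Lemma 2.4(b), it gives

$$\bar Hw=e_\gamma+\zeta,\qquad|\zeta|\le2\sqrt N\eta\le\frac1{2\sqrt N}.$$

Thus $|v^\top\bar Hw|\ge1/(2\sqrt N)$. Since $w_\gamma=2T$ and $|w|\le3T$, we also have $w^\top\bar Hw\le4T$. Cauchy–Schwarz for the form $\bar H$ yields

$$v^\top\bar Hv\ge\frac1{16NT}.$$

The point $z_t=q_\gamma(t)+q_\alpha(1)-tJ_\gamma$ is within distance $2B$ of $q_\gamma(t)+q_\alpha(1)-u$. By Lemma 2.4(c) and Jensen's inequality,

$$\int_0^1v^\top H\big(q_\gamma(t)+q_\alpha(1)-u\big)v\,dt\ \ge\ \frac{e^{-4B^2}}{\sqrt N}\,(v^\top\bar Hv)^2\ \ge\ \frac{e^{-4B^2}}{256N^{5/2}T^2}.$$

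The shift $Q$ uses this $\gamma$ with probability at least $1/N$, and all other choices contribute nonnegative terms. $\square$

For $u\in U_i$, the segment from $J_\alpha$ to $u$ lies in $U_i$. By Lemma 2.4 and Proposition 2.5, $g_\alpha(u)-g_\alpha(J_\alpha)=G(u-J_\alpha)$ for a symmetric operator $G$ on $V_i$ with eigenvalues in $[\lambda,\sqrt N]$. Therefore

$$\Big|u-J_\alpha-\frac{g_\alpha(u)-g_\alpha(J_\alpha)}{\sqrt N}\Big|\le\Big(1-\frac\lambda{\sqrt N}\Big)|u-J_\alpha|.\tag{7}$$

### 2.3 Estimation from Single Noisy Labels

*Proof of Theorem 2.1.* Take $R=\lceil\sqrt N\lambda^{-1}\log(B/\eta)\rceil$.

**Estimating responses.** The method needs expectations $\mathbb E\mu(Z)$ for random shifts $Z$ that it can sample. All of them satisfy $|Z|\le3T\sqrt k$. Given an example $(x,i,\tilde y)$, draw an independent $Z$ and form the vector $n\,\omega_Z(x)\,e_{(i,\tilde y)}$, with the convention $e_{(i,0)}=0$. Its coordinate $\gamma=(j,r)$ has mean

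$$c_\gamma+\rho_j\,\mathbb E\mu_\gamma(Z),\qquad\text{where } c_\gamma=(1-\rho_j)\nu_j(r).$$

Its mean squared norm is at most $n^2e^{9kT^2}$, by Lemma 2.2(b). Let $X(Z)$ be the average of

$$M_0=\Big\lceil\frac{5NR\,n^2e^{9kT^2}}{\epsilon\rho^2\eta^2}\Big\rceil$$

such vectors from fresh examples. We will form at most $5NR$ averages. By Chebyshev's inequality, applied conditionally on the earlier data, all of them are within $\rho\eta$ of their means with probability at least $1-\epsilon$. Assume this from now on.

As in the anchor-point approach to label noise [11], we calibrate the noise where the true label is nearly certain. Set

$$\hat c_\gamma=X_\gamma(q_\gamma(0)),\qquad\hat\rho_\gamma=X_\gamma(q_\gamma(1))-\hat c_\gamma.$$

Lemma 2.3(b) gives $|\hat c_\gamma-c_\gamma|\le2\rho_j\eta$ and $|\hat\rho_\gamma-\rho_j|\le4\rho_j\eta$. Our estimate of $\mathbb E\mu_\gamma(Z)$ is $(X_\gamma(Z)-\hat c_\gamma)/\hat\rho_\gamma$. Its error is at most $7\eta/(1-4\eta)\le14\eta$. So each expected response is estimated to within $14\sqrt N\eta$ in norm, and each mismatch to within $28\sqrt N\eta$.

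**Edge parameters.** Projection onto $U_i$ does not increase the distance to $J_\alpha$. By Eqs. 6 and 7, consecutive iterates $u,u'$ satisfy

$$|u'-J_\alpha|\le(1-\lambda/\sqrt N)\,|u-J_\alpha|+30\eta.$$

After $R$ steps,

$$|\hat J_\alpha-J_\alpha|\le\eta+30\sqrt N\eta/\lambda\le\delta,\qquad\text{where }\delta=31\sqrt N\eta/\lambda.$$

**Node parameters.** With exact responses, step 2 of the method would return $W(q_\alpha(1)-\hat J_\alpha)-W(q_\alpha(0))-T$, because $\nabla W=\mu$. The function $W$ is $\sqrt N$-Lipschitz, and $|2Te_\alpha-\hat J_\alpha|\le3T$. By Lemma 2.3(c),

$$|\hat b_\alpha-b_\alpha|\le42T\sqrt N\eta+\sqrt N\delta+K\eta\le2\sqrt N\delta.$$

**Prediction.** Symmetrizing $\hat J$ changes neither the learned score nor the bound on its entries. The learned and true scores differ by at most $\frac52N^{3/2}\delta$ on every assignment. So a mistake requires the gap between the two best true scores to be at most $\tau=5N^{3/2}\delta$.

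We bound the probability of this event by the isolation argument [2, 15]. If the gap is at most $\tau$, then for some $\alpha$ the best scores with $a_\alpha=1$ and with $a_\alpha=0$ differ by at most $\tau$. This difference equals $x_\alpha$ plus a function of the other inputs. By Lemma 2.2(c), it lies in $[-\tau,\tau]$ with probability at most $\tau$. Using Eq. 4,

$$\Pr_x[\hat y(x)\ne y(x)]\le5N^{5/2}\delta\le3\cdot10^6L\,N^7K^2A\,e^{9B^2/2-18L}\le3\cdot10^6Le^{-11L}\epsilon\le\epsilon,$$

since $L\ge2$. The parameter errors are also at most $5N^{5/2}\delta\le\epsilon$.

The number of examples is at most $5NRM_0=\rho^{-2}\exp(O(kK^2L))$, and each takes $O(N)$ operations to process. $\square$

## 3 Learning Spin Glasses

In a dense model, the worst-case bound on a margin is of order $\sqrt n$. We now show that random signs make the margins small, without any knowledge of the structure of the ground states. Fix an arbitrary graph with edge set $E$ and arbitrary potentials, and consider

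$$f(y;x)=\sum_{ij\in E}\sigma_{ij}\,\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+x\cdot a(y),\tag{8}$$

where the $\sigma_{ij}$ are independent uniform signs, drawn once. Up to an additive constant, this score has the form of Eq. 1. We write $\theta_{ji}(r,s)=\theta_{ij}(s,r)$.

**Theorem 3.1.** *Let $p$ be smooth, $\beta\ge1$ and $0<\epsilon\le1/2$. Suppose that for all $i$, $\alpha$ and $t>0$,*

$$\sum_{j:\,ij\in E}\|\theta_{ij}\|_\infty^2\le\beta^2,\qquad\|\theta_i\|_\infty\le\beta,\qquad\Pr[|x_\alpha|>t]\le2e^{-t^2/(8\beta^2)}.$$

*Given $\beta$, but neither the graph nor the potentials, shift matching uses*

$$\rho^{-2}\,e^{O(k^2\beta^4)}\,(n/\epsilon)^{O(k\beta^2)}$$

*examples and operations. With probability at least $1-2\epsilon$ over the signs and the run of the algorithm, it recovers all canonical parameters to within $\epsilon$ and achieves $\Pr_x[\hat y(x)\ne y(x)]\le\epsilon$.*

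The proof uses the independence of one node's couplings from the rest of the model. This is the starting point of the cavity method [14], and is also used in [4].

*Proof.* The entry of $J$ at $(i,s),(j,r)$ is

$$\sigma_{ij}\big[\theta_{ij}(s,r)-\theta_{ij}(s,0)-\theta_{ij}(0,r)+\theta_{ij}(0,0)\big].$$

So we may take $B=4\beta\sqrt k$.

Fix $i\ne j$ and states $s,s',r$. Let $f_0(y;x)$ collect the terms of Eq. 8 that do not involve site $i$. Summing over the neighbors $l$ of $i$, define

$$\chi(y)=\tfrac12\sum_l\sigma_{il}\big[\theta_{il}(s,y_l)+\theta_{il}(s',y_l)\big],\qquad\psi(y)=\tfrac12\sum_l\sigma_{il}\big[\theta_{il}(s,y_l)-\theta_{il}(s',y_l)\big].$$

The edges at $i$ contribute $\chi+\psi$ when $y_i=s$, and $\chi-\psi$ when $y_i=s'$. Maximizing over the labels outside site $i$, subject to $y_j=r$, put

$$D(x)=\max\big[f_0(y;x)+\psi(y)\big]-\max\big[f_0(y;x)-\psi(y)\big].$$

We can write $\chi(y)=z\cdot a(y)+\text{const}$, where $z$ vanishes at site $i$ and $|z|^2\le4k\beta^2$. With the convention $x_{(i,0)}=0$, it follows that

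$$F_{ij}(s,r;x)-F_{ij}(s',r;x)=\big[\theta_i(s)-\theta_i(s')\big]+x_{(i,s)}-x_{(i,s')}+D(x+z).\tag{9}$$

Condition on $x$ and on the signs of the edges not incident to $i$. Reversing all the signs $\sigma_{il}$ negates $D(x)$, so its conditional mean is zero. Reversing one sign changes it by at most $4\|\theta_{il}\|_\infty$. McDiarmid's inequality [13] states that a function of independent variables with bounded differences $c_l$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_lc_l^2)$. Hence

$$\Pr[|D(x)|>t]\le2e^{-t^2/(8\beta^2)}.$$

Integrating this tail gives $\mathbb E_\sigma\mathbb E_x\,e^{D(x)^2/(16\beta^2)}\le3$. In the same way, $\mathbb E\,e^{x_\alpha^2/(16\beta^2)}\le3$.

There are at most $n^2k^3$ choices of $(i,j,s,s',r)$. By Markov's inequality, with probability at least $1-\epsilon$ over the signs, all of them satisfy

$$\mathbb E_x\,e^{D(x)^2/(16\beta^2)}\le A_0,\qquad\text{where }A_0=3n^2k^3/\epsilon.$$

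Fix such signs, so that $z$ is now a fixed vector. Lemma 2.2(b) gives

$$\mathbb E_x\,e^{D(x+z)^2/(32\beta^2)}\le e^{2k\beta^2}\sqrt{A_0}.$$

For any four numbers, convexity gives

$$e^{(t_1+\dots+t_4)^2/(512\beta^2)}\le\tfrac14\sum_{l=1}^4e^{t_l^2/(32\beta^2)}.$$

Apply this to the four terms of Eq. 9. Each of the first three exponentials has mean at most $2$. Summing over $s,s',r$ shows that Eq. 3 holds with

$$K=23\beta,\qquad A=k^3e^{2k\beta^2}\sqrt{A_0}.$$

Then $L=O(k\beta^2+\log(n/\epsilon))$, and Theorem 2.1 finishes the proof. $\square$

**Corollary 3.2.** *Fix $\beta_0>0$, and let $g_{ij}$ be independent standard Gaussians, drawn once. Label each input $h\sim\mathcal N(0,I_n)$ by the SK ground state*

$$\arg\max_{s\in\{\pm1\}^n}\ \frac{\beta_0}{\sqrt n}\sum_{i<j}g_{ij}s_is_j+h\cdot s.$$

*From one noisy spin per example, the couplings and the ground-state map can be learned to error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and $1/\rho$, with probability at least $1-2\epsilon-e^{-\Omega(n)}$.*

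*Proof.* Put $s_i=2y_i-1$ and $x=2h$, and condition on the magnitudes $|g_{ij}|$. Except with probability $e^{-\Omega(n)}$, every node satisfies $\sum_jg_{ij}^2\le4n$. Theorem 3.1 then applies with $\beta=\max(1,2\beta_0)$. $\square$

## 4 Lower Bounds

We first show that local constraints cannot give Theorem 3.1. The *radius-$\kappa$ constraints* require each training assignment to score at least as high as every assignment within Hamming distance $\kappa$. For $\kappa=1$ these are the pseudo-max constraints [17, Eq. 5].

Use spins $s_i=\pm1$ and standard Gaussian fields $h_i$. Join two hubs by a coupling $c\in[-1,1]$. Attach $d$ leaves to each hub by couplings $\pm1/\sqrt d$, with any signs. This tree has $n=2d+2$ nodes and satisfies the hypotheses of Theorem 3.1 with $\beta=2$.

**Proposition 4.1.** *Let $\kappa\le\sqrt d/12$, and draw $M$ complete, noise-free examples from this model. With probability at least $1-2Me^{-\sqrt d/24}$, the radius-$\kappa$ constraints remain satisfied when $c$ is replaced by any $c'$ with $|c'-c|\le1/24$.*

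*Proof.* Call a leaf *weak* if its field has magnitude at most $1/(2\sqrt d)$. This has probability at least $1/(3\sqrt d)$. By a Chernoff bound, with the stated probability both hubs have at least $\sqrt d/6$ weak leaves in every example. In the ground state, each weak leaf takes the sign favored by its edge.

Only competitors that flip exactly one hub give constraints involving $c$. Such a competitor leaves at least $\sqrt d/12$ weak leaves of that hub unchanged. Flipping each of them would raise its score by at least $1/\sqrt d$. The competitor therefore scores at least $1/12$ below the optimum. Replacing $c$ by $c'$ changes this difference by at most $1/12$. $\square$

Next we show that the exponent in Theorem 3.1 has the right order. For $k=2$, $\rho=1$, $\epsilon=1/n$ and fixed $\beta$, that theorem uses $n^{O(\beta^2)}$ examples.

**Proposition 4.2.** *Fix $\beta\ge4$. There are binary models satisfying the hypotheses of Theorem 3.1, with standard Gaussian inputs, that have the following property. Any estimator given at most $n^{\beta^2/20}$ complete, noise-free examples recovers all entries of $J$ to within $1/n$ with probability $o(1)$ as $n\to\infty$.*

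*Proof.* Let $d=\lfloor\frac12\log_2n\rfloor$ and $w=\beta/\sqrt d$, with $n$ large enough that $d\ge16$. Take $\lfloor n/(d+1)\rfloor$ disjoint stars with $d$ leaves each, and leave the other nodes isolated. Each edge has potential $wy_iy_j$, each leaf has potential $\beta y_l$, and the other node potentials are zero.

A star has exactly one positive sign with probability $d2^{-d}\ge n^{-1/2}$. So such a star exists with probability $1-o(1)$. Condition on the index of the first one and on all signs outside it. The position of its positive edge is then uniform.

Its hub, with input $x_0$, can have label $1$ only if

$$x_0+\sum_l\big[(x_l+\beta+\sigma_lw)_+-(x_l+\beta)_+\big]\ge0.$$

The positive edge contributes at most $w$. Each negative edge contributes at most $0$, and contributes exactly $-w$ unless $x_l<w-\beta$. Since $w\le\beta/4$, this exception has probability at most $e^{-\beta^2/4}$. The exponential Markov inequality with parameter $\beta\sqrt d/4$ bounds the probability of label $1$ by

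$$e^{\beta^2d/32+\beta^2/4}\big(2e^{-\beta^2/4}\big)^{d-1}\le e^{-\beta^2d/8}\le n^{-\beta^2/16}.$$

With probability $1-o(1)$, the sample therefore equals the one obtained by fixing this hub to $0$. That sample is independent of the position of the positive edge. An estimate within $1/n<w$ would reveal the position, so it succeeds with probability at most $1/d+o(1)$. $\square$

Finally, regularity does not make inference easy. On a cubic graph, consider the score $-C\sum_{ij\in E}s_is_j+h\cdot s$ with standard Gaussian $h$ and constant $C$. Its margins are at most $2|h_i|+6C$, so Theorem 2.1 learns it in polynomial time. With high probability $\|h\|_1\le n$, and the maximizer then gives a cut within $n/C$ edges of the maximum. Max-Cut on cubic graphs is APX-hard [1]. Thus, for large enough $C$, no randomized polynomial-time algorithm computes the predictions of all these models on, say, three quarters of the inputs, unless $\mathrm{NP}=\mathrm{RP}$.

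## 5 Discussion

Polynomially much data can replace inference in training dense pairwise predictors. The useful information lies in how the average label responds to the input. This response can be measured one label at a time, and it remains informative on models where the local constraints on a parameter are all slack.

The result has three main limitations. First, unlike pseudo-max, the method needs the input density. This concerns unlabeled data only. Suppose an estimate of $p$ from separate inputs meets the hypotheses of Theorem 3.1 and is within total variation $\epsilon/M$ of $p$, where $M$ is the sample size. Coupling the two samples then preserves the guarantee up to a constant factor in $\epsilon$. We do not know how to handle an arbitrary unknown smooth density.

Second, the constants in our exponents are far too large for practice. Proposition 4.2 also concerns only parameter recovery on worst-case graphs. An exponent independent of $\beta$ may still be possible for prediction, or for the SK model.

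Third, Eq. 5 is specific to pairwise scores. With factors of order three, switching a label changes the couplings among the other labels, and a shift of node inputs cannot in general undo this. Whether dense higher-order models can be learned from their ground states in polynomial time remains open.
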